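# Optimal dependence on the depth in $l_1$-oracle inequalities for hierarchical mixture-of-experts regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Nguyen, Chamroukhi and McLachlan proved an $l_1$-oracle inequality for the Lasso in soft-max-gated mixtures of Gaussian experts. They left open its extension to hierarchical mixtures, and its optimal dependence on the number $K$ of experts and on the bound $A_\gamma$ on the gates. We determine how far such an inequality can be taken for complete binary trees, with fixed parameter bounds and fixed response dimension. The answer is given by the capacities of a gate, viewed as a noisy channel. Suppose that the bounds on the expert variances differ by a factor smaller than $3/2$, that $p\ge n^2$, and that $n\ge K^2\ln p$ is large. Then the minimax Kullback–Leibler risk on the worst design has exact order $K^{\theta_2/2}\sqrt{\ln p/n}$, where $\theta_2=\log_2(1+\tanh^2A_\gamma)$ is a Rényi capacity. The Lasso attains this order when its regularization parameter is small enough. Under the same variance condition, we find the exact exponent of the minimax risk when $K$ is any power of $n$, $p\ge n^2$ and $\ln p=n^{o(1)}$. In this regime, and for any variance bounds, uniform consistency stops at $K=n^{1/\theta_1}$, where $\theta_1<1$ is the Shannon capacity. Below this threshold, the largest regularization parameter compatible with uniform consistency is $K^{-1+o(1)}$.

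**2020 Mathematics Subject Classification.** 62H30, 62C20, 62J07.

## 1. Introduction

A mixture-of-experts (MoE) model describes the conditional density of a response by a mixture whose weights depend on the covariates. In the hierarchical MoE (HME) model of Jordan and Jacobs [11], the weights come from a tree of soft-max gates, with one expert at each leaf. A binary tree of depth $D$ has $K=2^D$ experts, so any power of $K$ in a risk bound is exponential in the depth.

For high-dimensional covariates, Meynet [14] and Devijver [6] obtained $l_1$-oracle inequalities for the Lasso in mixtures of Gaussian regressions. Nguyen, Nguyen, Chamroukhi and McLachlan [15] extended them to MoE models with a single soft-max gate. Their inequality needs no condition on the Gram matrix. It requires a regularization parameter $\lambda$ that increases with $K$, and its remainder is at least of order $K^{3/2}/\sqrt n$. They propose hierarchical models as a next step [15, Section 1], and they leave open the optimal dependence on $K$ and on the constants bounding the parameters [15, Section 4].

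We study these two questions together. Our starting point is that a gate with logits in $[-A_\gamma,A_\gamma]$ chooses each branch with probability at least $(1-\rho)/2$, where $\rho=\tanh A_\gamma$. It therefore transmits information about the covariate no better than a binary symmetric channel. A path through the tree uses this channel $D$ times. It does so with feedback, since each gate depends on the branches already taken.

The main contribution of this paper is to show that the capacities $\theta_\alpha$ of this channel, for Rényi orders $1\le\alpha\le2$, determine the statistical difficulty of the model. This is so even though all $K-1$ gates are unknown. If the variance bounds differ by a factor smaller than $3/2$, then for every $\lambda\ge0$,
$$
\mathbb E\,\mathrm{KL}_n\big(s_0,\hat s^L(\lambda)\big)\le\inf_{s_\psi\in S}\Big(\mathrm{KL}_n(s_0,s_\psi)+\lambda\|\psi^{[1,2]}\|_1\Big)+C(1+\rho^2)^{D/2}\sqrt{\frac{\ln(2p+2)}n}.
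$$
For large $n\ge K^2\ln p$ and $p\ge n^2$, no estimator has a worst-case risk of smaller order than the last term. We also treat deeper trees, and we show that for such trees $\lambda$ has to decrease with $K$.

Section 2 sets out the framework, and Section 3 states the results. Section 4 compares them with earlier work. Section 5 proves the theorems from three propositions, which are proved in Section 6. Section 7 concludes, and Appendix A states the standard results that we use.

## 2. Notation and framework

### 2.1. Hierarchical mixtures of Gaussian experts

The design points $x_1,\dots,x_n\in[0,1]^p$ are fixed. The responses $Y_i\in\mathbb R^q$ are independent, with densities $s_0(\cdot|x_i)$.

The vertices of the tree are the words $v\in\{-1,1\}^d$, $0\le d\le D$, and we write $|v|=d$. The leaves are the $K=2^D$ words of length $D$. Each internal vertex $v$ has two logits $\gamma_{v,\pm,0}+\gamma_{v,\pm}^\top x$. If $u_v(x)$ is half their difference, the soft-max probabilities of the two branches are
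$$
g_{v,\pm}(x)=\tfrac12\big(1\pm\tanh u_v(x)\big).
$$
Let $\pi_v(x)$ be the product of the branch probabilities on the path from the root to $v$. With $\phi$ the Gaussian density, the HME density is
$$
s_\psi(y|x)=\sum_{|z|=D}\pi_z(x)\,\phi(y;\beta_{z0}+\beta_zx,\Sigma_z).
$$

### 2.2. Boundedness assumptions

We impose the bounds of [15, (2.4)] on every gate and every expert:
$$
\begin{gathered}
\sup_{x\in[0,1]^p}\big(|\gamma_{v,\pm,0}|+|\gamma_{v,\pm}^\top x|\big)\le A_\gamma,\qquad
\max_{j\le q}\sup_{x\in[0,1]^p}\big(|[\beta_{z0}]_j|+|[\beta_zx]_j|\big)\le A_\beta,\\
a_\Sigma I\preceq\Sigma_z^{-1}\preceq A_\Sigma I .
\end{gathered}\tag{2.1}
$$
The resulting class is $S=S_D$. Thus $S_1$ is the two-expert model of [15]. Some results also require
$$
A_\Sigma<\tfrac32\,a_\Sigma. \tag{V}
$$

The dimension $q$ and the positive numbers $A_\gamma,A_\beta,a_\Sigma\le A_\Sigma$ are fixed. Positive constants $c,C$ may depend on them, and on the parameters $\alpha$ and $\zeta$ when these appear. They never depend on $n,p,D,\lambda$ or the design.

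Let $\|\psi^{[1,2]}\|_1$ be the sum of the absolute values of all gate and expert slopes. An affine function with $|a_0|+\sup_{x\in[0,1]^p}|a^\top x|\le A$ satisfies
$$
|a_0|+\|a\|_1\le2A. \tag{2.2}
$$
To see this, take $x$ to be the indicator of the positive, and then of the negative, coordinates of $a$. In particular, $\|\psi^{[1,2]}\|_1\le CK$ on $S$.

### 2.3. Losses and the penalized maximum likelihood estimator

Let $\mathrm{KL}_n(s,s')$ and $h_n^2(s,s')$ be the averages over the design of the Kullback–Leibler divergence and of $\int(\sqrt s-\sqrt{s'})^2dy$. Recall that $h_n^2\le\mathrm{KL}_n$. The Lasso is any measurable choice of
$$
\hat s^L(\lambda)\in\operatorname*{argmin}_{s_\psi\in S}\Big\{-\frac1n\sum_{i=1}^n\ln s_\psi(Y_i|x_i)+\lambda\|\psi^{[1,2]}\|_1\Big\}.
$$
The benchmark for an inequality valid on every design is
$$
\mathcal R(n,p,D)=\sup_{x_1,\dots,x_n}\ \inf_{\hat s}\ \sup_{s_0\in S}\ \mathbb E\,\mathrm{KL}_n(s_0,\hat s),
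$$
where $\hat s$ ranges over all conditional density estimators.

### 2.4. Capacities of a gate

Put $\rho=\tanh A_\gamma$. For $1<\alpha\le2$, define
$$
\chi_\alpha=\frac{(1+\rho)^\alpha+(1-\rho)^\alpha}2,\qquad
\theta_\alpha=\frac{\log_2\chi_\alpha}{\alpha-1}.
$$
Put also $\theta_1=1-H\big(\frac{1-\rho}2\big)$, where $H$ is the binary entropy in bits. These are the Rényi and Shannon capacities of the binary symmetric channel with error probability $(1-\rho)/2$. The map $\alpha\mapsto\theta_\alpha$ is continuous and nondecreasing on $[1,2]$, and
$$
0<\theta_1\le\theta_2=\log_2(1+\rho^2)<1 .
$$

## 3. An $l_1$-oracle inequality and matching lower bounds

**Theorem 3.1** ($l_1$-oracle inequality). *Assume that each $s_0(\cdot|x_i)$ is a mixture of Gaussian densities with means in $[-A_\beta,A_\beta]^q$ and covariances as in (2.1). This holds in particular if $s_0\in S$. Under (V), for every design, every $\alpha\in(1,2]$ and every $\lambda\ge0$,*
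$$
\mathbb E\,\mathrm{KL}_n\big(s_0,\hat s^L(\lambda)\big)\le\inf_{s_\psi\in S}\Big(\mathrm{KL}_n(s_0,s_\psi)+\lambda\|\psi^{[1,2]}\|_1\Big)+C\Delta_\alpha,
$$
*where*
$$
\Delta_\alpha=\Big(\frac{K^{\theta_\alpha}\ln(2p+2)}n\Big)^{1-1/\alpha}.
$$
*Without (V), the same inequality holds with $\Delta_\alpha^{c}$ in place of $\Delta_\alpha$, for some $c>0$.*

The remainder for $\alpha=2$ is optimal up to a constant that does not depend on the depth.

**Theorem 3.2** (Lower bound). *If $n\ge C$, $p\ge n^2$ and $n\ge K^{2-\theta_2}\ln p$, then*
$$
\mathcal R(n,p,D)\ge c\,K^{\theta_2/2}\sqrt{\frac{\ln p}n}.
$$
*If (V) also holds, this is the exact order of $\mathcal R(n,p,D)$, and the Lasso attains it for every $\lambda\le K^{\theta_2/2-1}\sqrt{\ln p/n}$.*

For deeper trees, the orders $\alpha<2$ also matter.

**Theorem 3.3** (Deep trees). *Let $n\to\infty$ with $p\ge n^2$, $\ln p=n^{o(1)}$ and $K=n^{t+o(1)}$, for a fixed $t>0$.*

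*(i) If $t<1/\theta_1$ and $\lambda K\to0$, the risk of the Lasso tends to zero, uniformly over designs and over $s_0\in S$. If $t>1/\theta_1$, then $\liminf\mathcal R(n,p,D)>0$.*

*(ii) Under (V), $\mathcal R(n,p,D)=n^{-e(t)+o(1)}$, where*
$$
e(t)=\max_{1\le\alpha\le2}\ \frac{2\alpha-2}{3\alpha-2}\,(1-t\theta_\alpha).
$$

Finally, the power of $K$ in the condition $\lambda K\to0$ cannot be lowered.

**Theorem 3.4** (Largest regularization parameter). *Fix $\zeta\in(0,1)$. If $D\ge C$, $n\ge K^{\theta_1}$ and $p\ge2D$, there are a design and a density $s_0\in S$ such that, with probability at least $1-CK^{-\zeta/2}$,*
$$
\mathrm{KL}_n\big(s_0,\hat s^L(\lambda)\big)\ge c\qquad\text{for all }\lambda\ge K^{-1+\zeta}.
$$

## 4. Discussion and comparisons

The exponent $\theta_2/2$ in Theorem 3.2 increases from $0$ to $1/2$ as $A_\gamma$ increases from $0$ to $\infty$. For example, if $A_\gamma=1$, the risk in that theorem is about $K^{0.33}\sqrt{\ln p/n}$. In the setting of Theorem 3.3, consistency is then possible up to about $n^{2.11}$ experts. The order $\sqrt K$, which [15] mentions following [14, Remark 5.8], appears here in the limit of hard gates.

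The inequalities of [6, 14, 15] require $\lambda$ to be at least of order $n^{-1/2}$. No such condition is needed here, because (2.1) already places every slope vector in an $l_1$-ball. For deep trees the condition is harmful. In the setting of Theorem 3.3, let $1/2<t<1/\theta_1$. Theorem 3.4 shows that no choice of $\lambda\ge n^{-1/2}$, even a data-dependent one, is uniformly consistent, although every $\lambda=o(1/K)$ is.

Jiang and Tanner [10] obtained approximation and estimation rates for HME models in fixed dimension. Azran and Meir [3] bounded the Rademacher complexity of HME classifiers in terms of the complexities of their gates and experts. The work closest to ours in spirit is that of Akretche, LeBlanc and Marchand [1]. They weaken the dependence of risk bounds on $K$ by bounding the ratio of the gating probabilities at any two inputs. In a tree, this ratio can be as large as $e^{2A_\gamma D}$. Theorems 3.1 and 3.2 identify the smaller factor $(1+\rho^2)^{D/2}$ as the correct one for our problem.

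Ghosh, Nguyen and Rinaldo [9] recently proved oracle inequalities for MoE regression whose complexity term is linear in $K$. They show that this is optimal in their setting by routing $K$ disjoint groups of design points to different experts. There is no conflict with our results, since a tree satisfying (2.1) cannot route that many groups reliably. We are not aware of an earlier determination of the minimax dependence on the depth under bounded gates, or of an earlier link between that dependence and channel capacity.

Several ingredients are borrowed. Tracking an $\alpha$-th moment along a path is the mechanism of Arimoto's converse to the coding theorem [2], which remains valid with feedback [17]. The codes in the proof of Theorem 3.3 are of the kind used above capacity by Dueck and Körner [8]. Our prior adapts the usual lower bound for $l_1$-balls [18]. The main new step is Proposition 5.1, which takes a supremum over all gates while losing only a constant factor over the whole tree. Its proof combines Maurey's sampling argument [16] with the antithetic differences of multilevel Monte Carlo [4].

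## 5. Proofs of the main results

### 5.1. Additional notation

Write $\ell=\ln(2p+2)$ and $r=1-1/\alpha$. Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. Products of vectors are coordinatewise. The norm $\|\cdot\|_\alpha$ is unnormalized, and $\|F\|_n^2=n^{-1}\sum_iF(x_i)^2$.

Let $\Theta$ be the compact convex set of pairs $(\mu,\Sigma^{-1})$ with $\mu\in[-A_\beta,A_\beta]^q$ and $a_\Sigma I\preceq\Sigma^{-1}\preceq A_\Sigma I$. Choose
$$
\overline\phi(y)=Ce^{-a_\Sigma\|y\|_2^2/2+C\|y\|_2},\qquad
\underline\phi(y)=ce^{-A_\Sigma\|y\|_2^2/2-C\|y\|_2}
$$
so that $\underline\phi\le\phi(\cdot;\mu,\Sigma)\le\overline\phi$ on $\Theta$, and so that $\phi(y;\mu,\Sigma)/\overline\phi(y)$ is $1$-Lipschitz on $\Theta$ for every $y$. Every $s\in S$, and every $s_0$ allowed in Theorem 3.1, lies between $\underline\phi$ and $\overline\phi$.

Let $F_s(x)=\int y_1s(y|x)\,dy$. Second moments are bounded on $S$, so the Cauchy–Schwarz inequality gives
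$$
\|F_s-F_{s'}\|_n\le C\,h_n(s,s'),\qquad s,s'\in S. \tag{5.1}
$$

All our lower bounds use the same gates. Encode a sign as a pair of covariates, equal to $(1,0)$ for $+1$ and to $(0,1)$ for $-1$. Let the first $2D$ covariates encode a word $m\in\{-1,1\}^D$. Give every vertex of depth $d-1$ the logits $\pm A_\gamma(x_{2d-1}-x_{2d})$. These *channel gates* satisfy (2.1), and they produce the leaf distribution
$$
P_m(z)=\prod_{d=1}^D\frac{1+\rho\,m_dz_d}2 . \tag{5.2}
$$

### 5.2. Main propositions

**Proposition 5.1.** *For any points $(x_i,y_i)\in[0,1]^p\times\mathbb R^q$, $i\le n$, and any $w\in\mathbb R^n$, put*
$$
Z_d(w)=\sup_{s\in S_d}\Big|\sum_{i=1}^n\epsilon_iw_i\frac{s(y_i|x_i)}{\overline\phi(y_i)}\Big| .
$$
*Then $\mathbb EZ_D(w)\le C(K^{\theta_\alpha}\ell)^r\|w\|_\alpha$ for every $\alpha\in(1,2]$.*

**Proposition 5.2.** *Let $p\ge\max(n^2,4D)$ and $M\le n$. Let $m$ be a random word, and let $L_1,\dots,L_M$ be disjoint sets of leaves such that $\mathbb E[P_m(L_a)^2]\ge\nu^2$ for all $a$, where $\nu>0$. Put*
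$$
\delta_0^2=\min\big\{M\nu^2,\ M\nu\sqrt{\ln p/n}\big\}.
$$
*If $n\delta_0^2\ge C$, then $\mathcal R(n,p,D)\ge c\,\delta_0^2$.*

**Proposition 5.3.** *Let $M\le K$, and let $x_1,\dots,x_M\in[0,1]^p$ vanish outside their first $2D$ coordinates. For every $B\ge1$ and $\alpha\in(1,2]$,*
$$
\mathbb E\sup_{s_\psi\in S,\ \|\psi^{[1,2]}\|_1\le B}\ \frac1M\sum_{a=1}^M\epsilon_aF_{s_\psi}(x_a)\le\frac CD+CD^3\Big(\frac{B^{\theta_\alpha}}M\Big)^r .
$$

### 5.3. Proof of Theorem 3.1

Fix $s_\psi\in S$, and let $\nu_n$ be the centered empirical process. The definition of the Lasso gives
$$
\mathrm{KL}_n\big(s_0,\hat s^L(\lambda)\big)\le\mathrm{KL}_n(s_0,s_\psi)+\lambda\|\psi^{[1,2]}\|_1+\sup_{s\in S}\nu_n\Big(\ln\frac s{\overline\phi}\Big)-\nu_n\Big(\ln\frac{s_\psi}{\overline\phi}\Big).
$$
The last term has mean zero. By symmetrization, the supremum has mean at most
$$
\frac2n\,\mathbb E\sup_{s\in S}\sum_i\epsilon_i\ln\frac{s(Y_i|x_i)}{\overline\phi(Y_i)} . \tag{5.3}
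$$
Put $w_i=\overline\phi(Y_i)/\underline\phi(Y_i)$. The $i$-th ratio in (5.3) lies in $[1/w_i,1]$, where the logarithm is $w_i$-Lipschitz. Apply Lemma A.1 and Proposition 5.1 conditionally on the responses. They bound (5.3) by
$$
Cn^{-1}(K^{\theta_\alpha}\ell)^r\,\mathbb E\|w\|_\alpha .
$$
Under (V), $\mathbb Ew_i^2\le\int\overline\phi^{\,3}/\underline\phi^{\,2}<\infty$. Hence $\mathbb E\|w\|_\alpha\le Cn^{1/\alpha}$, and (5.3) is at most $C\Delta_\alpha$.

Without (V), split the sum in (5.3) according to whether $\|Y_i\|_2\le T$. On the first part, $w_i\le e^{C(1+T^2)}$, and the preceding argument applies. On the second part, bound each term by $\ln w_i\le C(1+\|Y_i\|_2^2)$. Thus (5.3) is at most $Ce^{CT^2}\Delta_\alpha+Ce^{-cT^2}$. If $\Delta_\alpha<1$, take $T^2$ to be a small multiple of $\ln(1/\Delta_\alpha)$. If $\Delta_\alpha\ge1$, use that the loss is at most $\int\overline\phi\ln(\overline\phi/\underline\phi)<\infty$. ∎

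### 5.4. Proof of Theorem 3.2

Apply Proposition 5.2 with $m$ uniform, with $M=K\le n$, and with the single leaves as the sets $L_a$. By (5.2),
$$
\nu^2=\mathbb E[P_m(z)^2]=\Big(\frac{1+\rho^2}4\Big)^D=K^{\theta_2-2}\ge\frac{\ln p}n .
$$
Thus $\delta_0^2=K^{\theta_2/2}\sqrt{\ln p/n}$, and $n\delta_0^2\ge\sqrt n$ is large. This proves the lower bound. For the upper bound, take $\alpha=2$ and $s_\psi=s_0$ in Theorem 3.1, and recall that $\|\psi^{[1,2]}\|_1\le CK$. ∎

### 5.5. Proof of Theorem 3.3

Suppose that $M\le n$ words $m_a$ and disjoint sets of leaves $L_a$ satisfy $P_{m_a}(L_a)\ge\eta$. Choose $m$ uniformly among these words. Proposition 5.2, with $\nu=\eta/\sqrt M$, gives
$$
\mathcal R(n,p,D)\ge c\min\big\{\eta^2,\ \eta\sqrt{M\ln p/n}\big\}, \tag{5.4}
$$
provided that the minimum is at least $C/n$.

*Part (i).* If $t\theta_1<1$, choose $\alpha>1$ with $t\theta_\alpha<1$. Then $\Delta_\alpha\to0$, and Theorem 3.1 with $s_\psi=s_0$ gives consistency. If $t\theta_1>1$, Lemma A.3 allows $M=n$ and $\eta=3/4$ in (5.4).

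*Upper bound in (ii).* The term $\alpha=1$ in $e(t)$ is zero, and $\mathcal R\le C$. It therefore suffices to treat a fixed $\alpha>1$ with $t\theta_\alpha<1$.

Put $\Gamma=K^{\theta_\alpha}\ell$ and $\mathcal F=\{s/\overline\phi:s\in S\}$. If $\mathcal F$ $\delta$-shatters $N$ points, then Proposition 5.1 with unit weights gives $N\delta/2\le C\Gamma^rN^{1-r}$. Hence $N\le C\Gamma\delta^{-1/r}$.

Let $Q$ be the product of the empirical measure of the design and the probability density proportional to $\overline\phi^{\,2}/\underline\phi$. This function is integrable under (V). Bounding the Kullback–Leibler divergence by the chi-square divergence gives
$$
\mathrm{KL}_n(s,s')\le C\|(s-s')/\overline\phi\|_{L^2(Q)}^2 .
$$
By Lemma A.2, for each $\delta\in(0,1)$ there is a finite set $S'\subset S$ with
$$
\ln|S'|\le C\Gamma\delta^{-1/r}\ln(2/\delta),\qquad\sup_{s\in S}\min_{s'\in S'}\mathrm{KL}_n(s,s')\le C\delta^2 .
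$$

Following Yang and Barron [19], estimate $s_0(\cdot|x_i)$ by the predictive density of $Y_i$ given $Y_1,\dots,Y_{i-1}$, under the uniform prior on $S'$. If a design point is repeated, average its estimates; by convexity, this does not increase the loss. By the chain rule, $n$ times the risk is at most the divergence between the true joint law and the prior mixture. The risk is therefore at most $C\delta^2+n^{-1}\ln|S'|$. Take $\delta^2=(\Gamma/n)^{2r/(1+2r)}$. Since
$$
\frac{2r}{1+2r}=\frac{2\alpha-2}{3\alpha-2},
$$
this proves the upper bound.

*Lower bound in (ii).* For $\alpha\in[1,2]$, put
$$
b_\alpha=\frac{(1-\rho)^\alpha}{(1+\rho)^\alpha+(1-\rho)^\alpha}.
$$
Let $R_\alpha$ and $E_\alpha$ be the Kullback–Leibler divergences, in bits, of the Bernoulli$(b_\alpha)$ law with respect to the Bernoulli$(1/2)$ and Bernoulli$((1-\rho)/2)$ laws. Both are continuous in $\alpha$. Direct substitution gives
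$$
E_\alpha=r(R_\alpha-\theta_\alpha),\qquad R_1=\theta_1. \tag{5.5}
$$

Let $T$ be the set of words with exactly $\lfloor b_\alpha D\rfloor$ negative entries, and let $mT$ be its translate under coordinatewise multiplication by $m$. The function $P_m$ is constant on $mT$. By Stirling's formula,
$$
|T|=K^{1-R_\alpha+o(1)},\qquad P_m(mT)=K^{-E_\alpha+o(1)} .
$$

We choose $M=\min\{n,\lceil K/(2|T|)\rceil\}$ words one at a time. Before each choice, the earlier translates cover at most half of the leaves. On average over a uniform $m$, they therefore cover at most half of $mT$. Hence we can choose $m_a$ so that the uncovered part $L_a$ of $m_aT$ has size at least $|T|/2$. Thus (5.4) applies with $\eta=K^{-E_\alpha+o(1)}$.

If $t\theta_1\ge1$, take $\alpha=1$. Then $M=n^{1-o(1)}$ and $\eta=n^{-o(1)}$, so $\mathcal R\ge n^{-o(1)}$, as required.

Suppose now that $t\theta_1<1$. Whenever $t(R_\alpha+2E_\alpha)\le1$, the minimum in (5.4) equals $n^{-f_\alpha+o(1)}$, where
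$$
f_\alpha=tE_\alpha+\tfrac12(1-tR_\alpha).
$$
If $t(R_2+2E_2)\le1$, take $\alpha=2$. Then (5.5) gives $f_2=(1-t\theta_2)/2$. Otherwise, by continuity, some $\alpha\in(1,2)$ satisfies $t(R_\alpha+2E_\alpha)=1$. For this $\alpha$, (5.5) gives
$$
f_\alpha=2tE_\alpha=\frac{2r}{1+2r}(1-t\theta_\alpha).
$$
In both cases $f_\alpha\le e(t)\le1/2$. The proviso in (5.4) therefore holds, and $\mathcal R\ge n^{-e(t)-o(1)}$. ∎

### 5.6. Proof of Theorem 3.4

Choose $\alpha\in(1,2]$ and $R$ with $(1-\zeta/2)\theta_\alpha<R<\theta_1$. Put $B=K^{1-\zeta/2}$ and $M=\lfloor K^R\rfloor\le n$. Lemma A.3 gives words $m_1,\dots,m_M$ and disjoint sets $L_a$ with $P_{m_a}(L_a)\ge3/4$. Let $x_a$ encode $m_a$, with all its other covariates equal to zero. Form the design by repeating each $x_a$ at least $\lfloor n/M\rfloor\ge n/(2M)$ times.

The bound in Proposition 5.3 tends to zero as $D\to\infty$. For large $D$, there are therefore signs $\sigma_a$ such that
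$$
\frac1M\sum_a\sigma_aF_{s_\psi}(x_a)\le\frac{A_\beta}4\qquad\text{whenever }\|\psi^{[1,2]}\|_1\le B .
$$
Let $s_0$ have the channel gates and the covariances $a_\Sigma^{-1}I$. Give the leaves in $L_a$ the constant mean $\sigma_aA_\beta e_1$, and give all other leaves the mean zero. Then $\sigma_aF_{s_0}(x_a)\ge A_\beta/2$ for every $a$.

Consequently, every $\psi$ with $\|\psi^{[1,2]}\|_1\le B$ satisfies $\|F_{s_0}-F_{s_\psi}\|_n^2\ge A_\beta^2/32$. By (5.1), it also satisfies $\mathrm{KL}_n(s_0,s_\psi)\ge c$.

It remains to bound the norm of the Lasso parameter $\hat\psi$. Comparison with any parameter whose slopes vanish gives, for all $\lambda$,
$$
\lambda\|\hat\psi^{[1,2]}\|_1\le\frac1n\sum_i\ln\frac{\overline\phi(Y_i)}{\underline\phi(Y_i)} .
$$
The right-hand side has mean at most $C$. By Markov's inequality, it is at most $K^{\zeta/2}$ with probability at least $1-CK^{-\zeta/2}$. On this event, $\|\hat\psi^{[1,2]}\|_1\le B$ for every $\lambda\ge K^{-1+\zeta}$. ∎

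## 6. Proofs of the technical results

### 6.1. Proof of Proposition 5.1

For each value of the signs, $Z_d$ is a seminorm on $\mathbb R^n$. Put
$$
c_d=\sup_{w\ne0}\frac{\mathbb EZ_d(w)}{\|w\|_\alpha}.
$$
We derive a recursion for $c_d$ from two lemmas.

**Lemma 6.1.** *If $\mathcal W$ is a deterministic set of at most $e^J$ nonzero vectors, where $J>0$, then*
$$
\mathbb E\max_{w\in\mathcal W}\frac{Z_d(w)}{\|w\|_\alpha}\le c_d+2J^r .
$$

*Proof.* Normalize so that $\|w\|_\alpha=1$. Since $0\le s/\overline\phi\le1$, changing $\epsilon_i$ changes $Z_d(w)$ by at most $2|w_i|$. The Doob martingale differences of $Z_d(w)$ therefore have the form $\epsilon_ia_i$, with $a_i$ predictable and $|a_i|\le|w_i|$. As $\ln\cosh a\le\min(|a|,a^2)\le|a|^\alpha$, we obtain
$$
\ln\mathbb E\,e^{\tau(Z_d(w)-\mathbb EZ_d(w))}\le\tau^\alpha,\qquad\tau>0 .
$$
By Jensen's inequality, the expected maximum of the centered variables is at most $(J+\tau^\alpha)/\tau$. Take $\tau=J^{1/\alpha}$. ∎

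Let $u$ be half the difference of two admissible logits. Then $|u|\le A_\gamma$ on the cube. By (2.2), $u$ is the mean of a random element of the set $\mathcal A$ formed by the $2p+2$ functions $\pm2A_\gamma$ and $x\mapsto\pm2A_\gamma x_j$. Let $U_k$ be the average of $k$ independent copies of this element. Write $\mathbb E_u$ for expectation over this sampling.

**Lemma 6.2.** *Fix an integer $k\ge1$. For $j\ge0$, let $U,U'$ be independent copies of $U_{2^jk}$, and put*
$$
T_j=\tanh\frac{U+U'}2-\frac{\tanh U+\tanh U'}2 .
$$
*Then, at every point of the cube,*
$$
\tanh u=\mathbb E_u\tanh U_k+\sum_{j\ge0}\mathbb E_uT_j,\qquad(\mathbb E_uT_j^2)^{1/2}\le\frac C{2^jk}, \tag{6.1}
$$
*and*
$$
\frac12\sum_\pm\mathbb E_u(1\pm\tanh U_k)^\alpha\le\chi_\alpha+\frac Ck . \tag{6.2}
$$

*Proof.* We have $\mathbb E_uT_j=\mathbb E_u\tanh U_{2^{j+1}k}-\mathbb E_u\tanh U_{2^jk}$. The series telescopes, and the law of large numbers identifies its sum. Since $\tanh''$ is bounded, $|T_j|\le C(U-U')^2$. Moreover, $U-U'$ is an average of $2^jk$ independent bounded centered variables, so $\mathbb E_u(U-U')^4\le C(2^jk)^{-2}$. This proves (6.1).

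Put $G(a)=\frac12\sum_\pm(1\pm\tanh a)^\alpha$. The functions $\ln(1\pm\tanh a)$ are bounded above and have bounded first and second derivatives. Hence $G''$ is bounded. Since $U_k$ has mean $u$ and variance at most $C/k$, we get $\mathbb E_uG(U_k)\le G(u)+C/k$. Finally, $G$ increases with $|a|$, so $G(u)\le G(A_\gamma)=\chi_\alpha$. ∎

*The leaves.* The class $S_0$ consists of single experts. Apply Lemma A.1, using that $\phi/\overline\phi$ is $1$-Lipschitz in $(\beta_0+\beta x_i,\Sigma^{-1})$. This vector has at most $q+q^2$ coordinates. By (2.2), each is an affine function of $x_i$ whose coefficients have bounded $l_1$-norm. To remove the absolute value in $Z_0$, subtract one fixed expert; this costs a factor $2$ and an additive term $\|w\|_2$. With $x_{i0}=1$, we get
$$
\mathbb EZ_0(w)\le\|w\|_2+C\,\mathbb E\max_{0\le j\le p}\Big|\sum_i\epsilon_iw_ix_{ij}\Big|\le C\ell^r\|w\|_\alpha .
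$$
The last step uses $\|w\|_2\le\|w\|_\alpha$ and the exponential moment computation of Lemma 6.1. Thus $c_0\le C\ell^r$.

*The recursion.* Fix $d,k\ge1$ and $w$ with $\|w\|_\alpha=1$. Identify functions with their vectors of values at the $x_i$. Split the tree at its root, and then use (6.1) and the seminorm property:
$$
\begin{aligned}
Z_d(w)&\le\sup_u\frac12\sum_\pm Z_{d-1}\big(w(1\pm\tanh u)\big)\\
&\le\sup_u\Big\{\frac12\sum_\pm\mathbb E_uZ_{d-1}\big(w(1\pm\tanh U_k)\big)+\sum_{j\ge0}\mathbb E_uZ_{d-1}(wT_j)\Big\}.
\end{aligned}
$$

Since $\mathcal A$ is symmetric, the vectors $w(1\pm\tanh U_k)$ lie in a set of size at most $e^{k\ell}$. The vectors $wT_j$ lie in a set of size at most $e^{2^{j+1}k\ell}$. These sets do not depend on $u$. Let $V$ and $V_j$ be the maxima of $Z_{d-1}(\cdot)/\|\cdot\|_\alpha$ over their nonzero elements. Jensen's inequality, (6.2) and (6.1) give, for every $u$,
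$$
\frac12\sum_\pm\mathbb E_u\|w(1\pm\tanh U_k)\|_\alpha\le\Big(\chi_\alpha+\frac Ck\Big)^{1/\alpha},\qquad\mathbb E_u\|wT_j\|_\alpha\le\frac C{2^jk}.
$$
Therefore
$$
Z_d(w)\le\Big(\chi_\alpha+\frac Ck\Big)^{1/\alpha}V+\sum_{j\ge0}\frac C{2^jk}V_j .
$$

By Lemma 6.1, $\mathbb EV\le c_{d-1}+2(k\ell)^r$ and $\mathbb EV_j\le c_{d-1}+2(2^{j+1}k\ell)^r$. Since $r\le1/2$, the series converges, and
$$
c_d\le\chi_\alpha^{1/\alpha}\Big(1+\frac Ck\Big)c_{d-1}+C\sqrt k\,\ell^r .
$$
Choose $k=d^2$, so that gates nearer the root are sampled more finely. The product $\prod_d(1+C/d^2)$ is finite, and $\chi_\alpha>1$. Hence
$$
c_D\le C\chi_\alpha^{D/\alpha}\Big(c_0+\ell^r\sum_{d\ge1}d\,\chi_\alpha^{-d/\alpha}\Big)\le C\chi_\alpha^{D/\alpha}\ell^r .
$$
Finally, $\chi_\alpha^{D/\alpha}=K^{r\theta_\alpha}$. ∎

### 6.2. Proof of Proposition 5.2

Put $\nu_a^2=\mathbb E[P_m(L_a)^2]$ and
$$
k=\big\lceil\nu\sqrt{n/\ln p}\,\big\rceil,\qquad\delta^2=\frac{M\nu^2}k,\qquad N=\Big\lfloor\frac p{8n}\Big\rfloor .
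$$
The sets $L_a$ are disjoint, so $M\nu^2\le1$. In particular, the hypothesis forces $n$ to be large. It follows that
$$
\delta^2\ge\delta_0^2/2,\qquad n\delta^2\le Mk\ln p,\qquad Mk\le2n,\qquad N\ge4p^{1/4}. \tag{6.3}
$$

*The design and the prior.* Draw the design points independently. Each encodes a copy of $m$, together with independent uniform signs $\xi_{alj}$ for $a\le M$, $l\le k$ and $j\le N$. This takes $2D+2MkN\le p$ covariates. Set the remaining ones to zero.

Let $\omega=(J_{al},\sigma_{al})_{a,l}$ have independent entries, with $J_{al}$ uniform on $\{1,\dots,N\}$ and $\sigma_{al}$ a uniform sign. Put
$$
f_a(x)=\frac\nu{\nu_ak}\sum_{l=1}^k\sigma_{al}\,\xi_{alJ_{al}},\qquad G_\omega(x)=\sum_aP_m(L_a)f_a(x).
$$
Fix a small constant $\kappa\in(0,A_\beta]$. Let $s_\omega$ have the channel gates and the covariances $a_\Sigma^{-1}I$. Give the leaves in $L_a$ the mean $\kappa f_a(x)e_1$, and give all other leaves the mean zero. Each $\xi_{alj}$ is a difference of two covariates, so $s_\omega\in S$. Also $F_{s_\omega}=\kappa G_\omega$ and $|G_\omega|\le1$ on the design.

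*Information.* For a given design, let $I$ be the mutual information between $\omega$ and the responses, and let $\bar s=\mathbb E_\omega s_\omega$. Under the prior, the variables $f_a(x_i)$, $a\le M$, are independent, with second moments $\nu^2/(\nu_a^2k)$. Writing $m_i$ for the word encoded by $x_i$, we get
$$
\begin{aligned}
I&\le\sum_i\mathbb E_\omega\mathrm{KL}\big(s_\omega(\cdot|x_i),\bar s(\cdot|x_i)\big)
\le\sum_i\int\frac{\operatorname{Var}_\omega s_\omega(y|x_i)}{\bar s(y|x_i)}\,dy\\
&\le C\kappa^2\sum_{i,a}P_{m_i}(L_a)^2\frac{\nu^2}{\nu_a^2k}.
\end{aligned}
$$
The last step uses the mean value theorem and the integrability of $\sup_\mu|\partial_{\mu_1}\phi|^2/\inf_\mu\phi$, for bounded means and a common covariance. Averaging over the design gives $\mathbb EI\le C\kappa^2n\delta^2$.

*Separation.* Let $\omega'$ be an independent copy of $\omega$. By (6.3), the probability that $J_{al}=J'_{al}$ for at least half of the pairs $(a,l)$ is at most
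$$
2^{Mk}N^{-Mk/2}\le p^{-Mk/8}\le e^{-n\delta^2/8}.
$$
Fix a pair $(\omega,\omega')$ outside this event. The signs $\xi_{alj}$ are orthonormal and independent of $m$, so
$$
\mathbb E_x(G_\omega-G_{\omega'})^2\ge\frac{\nu^2}{k^2}\cdot2\cdot\frac{Mk}2=\delta^2 .
$$
The square takes values in $[0,4]$. By Chernoff's bound, the event $\|G_\omega-G_{\omega'}\|_n^2\le\delta^2/2$ has probability at most $e^{-n\delta^2/32}$ over the design.

For a given design, let $b$ be the probability of this last event over $(\omega,\omega')$. We have shown that $\mathbb Eb\le2e^{-n\delta^2/32}$. By Markov's inequality, some design satisfies both
$$
I\le3C\kappa^2n\delta^2\qquad\text{and}\qquad b\le6e^{-n\delta^2/32}.
$$
Fix such a design. Two points in a $\|\cdot\|_n$-ball of radius $\delta/\sqrt8$ are at squared distance at most $\delta^2/2$. The prior probability that $G_\omega$ lies in any given ball of this radius is therefore at most $\sqrt b\le3e^{-n\delta^2/64}$.

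*Conclusion.* Given an estimator $\hat s$, let $\hat\omega$ minimize $h_n(\hat s,s_{\hat\omega})$. By Lemma A.4,
$$
\mathbb P\big(\|G_{\hat\omega}-G_\omega\|_n^2\le\delta^2/8\big)\le\frac{3C\kappa^2n\delta^2+\ln2}{n\delta^2/64-\ln3}\le\frac12,
$$
provided that $\kappa$ is small and $n\delta^2$ is large. By (5.1) and the triangle inequality,
$$
\kappa\|G_{\hat\omega}-G_\omega\|_n\le Ch_n(s_{\hat\omega},s_\omega)\le2Ch_n(\hat s,s_\omega).
$$
The Bayes risk for $h_n^2$, and hence for $\mathrm{KL}_n$, is thus at least $c\delta^2$. ∎

### 6.3. Proof of Proposition 5.3

*Pruning.* Fix $\psi$ with $\|\psi^{[1,2]}\|_1\le B$. Call a vertex *heavy* if the slopes of its gate or expert have $l_1$-norm larger than $D^{-2}$. There are at most $BD^2$ heavy vertices.

Stop each path at the first vertex that is a leaf or whose subtree contains no heavy vertex. Let $\mathcal V$ be the set of stopping vertices. Every vertex passed before stopping is heavy or is an ancestor of a heavy vertex, so $|\mathcal V|\le BD^3+1$.

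In a subtree without heavy vertices, setting all slopes to zero changes each branch probability and each expert mean by at most $D^{-2}$. It therefore changes the mean function of that subtree by at most $C/D$. Hence
$$
\Big|F_{s_\psi}-\sum_{v\in\mathcal V}\pi_v\mu_v\Big|\le\frac CD, \tag{6.4}
$$
where each $\mu_v$ is an admissible scalar expert mean, possibly constant.

*A single path.* Regard functions as vectors in $\mathbb R^M$. Put
$$
\Xi=\sup_{\pi,\mu}\frac{\big|\sum_a\epsilon_a\pi(x_a)\mu(x_a)\big|}{\|\pi\|_\alpha},
$$
where $\pi$ is a product of at most $D$ admissible branch probabilities and $\mu$ is an admissible scalar mean.

Only $2D$ covariates are nonzero. For each path length, the pair $(\pi,\mu)$ therefore has at most $CD^2$ bounded parameters. Both $\ln\pi(x_a)$ and $\mu(x_a)$ are $C$-Lipschitz in these parameters for the $l_1$-norm, and so is each coordinate of $\pi\mu/\|\pi\|_\alpha$. A net of mesh $1/M\ge2^{-D}$ has log-cardinality at most $CD^3$. Replacing the parameters by a net point changes the ratio defining $\Xi$ by at most $C$. Since $\|\pi\mu\|_2\le A_\beta\|\pi\|_\alpha$, the sub-Gaussian maximal inequality gives
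$$
\mathbb E\,\Xi\le CD^{3/2}. \tag{6.5}
$$

*Summing over paths.* Put $Q_v=2^{-|v|}$, so that $\sum_{v\in\mathcal V}Q_v=1$. For every $x$,
$$
\sum_{v\in\mathcal V}\pi_v(x)^\alpha\,Q_v^{-(\alpha-1)(1-\theta_\alpha)}\le1 .
$$
Indeed, the sum equals $1$ when $\mathcal V$ is the root alone. Replacing a vertex by its two children multiplies its term by $\frac12\sum_\pm(1\pm\tanh u_v(x))^\alpha/\chi_\alpha\le1$.

Sum this inequality over $x_1,\dots,x_M$. Hölder's inequality, followed by the concavity of $Q\mapsto Q^{1-\theta_\alpha}$, yields
$$
\sum_{v\in\mathcal V}\|\pi_v\|_\alpha\le M^{1/\alpha}\Big(\sum_{v\in\mathcal V}Q_v^{1-\theta_\alpha}\Big)^r\le M^{1/\alpha}|\mathcal V|^{r\theta_\alpha}. \tag{6.6}
$$
By (6.4) and (6.6), the supremum in the proposition is at most
$$
\frac CD+\Xi\,\Big(\frac{(BD^3+1)^{\theta_\alpha}}M\Big)^r .
$$
Now use (6.5) and $r\theta_\alpha\le1/2$. ∎

## 7. Conclusions

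For binary hierarchies with bounded gates, the effective number of experts is a power of $K$ given by a capacity of the gate. In the regimes of Section 3, the Shannon capacity gives the threshold for consistency. Under (V), the Rényi capacity of order two gives the factor in front of $\sqrt{\ln p/n}$, and the intermediate orders give the rates in between.

Several questions remain. Our sharp upper bounds use (V), and we have not determined the rates when the variance bounds are far apart. When the maximum in $e(t)$ is attained only at some $\alpha\in(1,2)$, our optimal estimator is a Bayes mixture, and we have not shown that the Lasso reaches the same exponent. We have also not tracked the dependence on $q$ or considered computation.

## Appendix A. Technical results

**Lemma A.1** (Vector contraction [12]). *Let $\mathcal T$ be countable. Let $f_i:\mathcal T\to\mathbb R$ and $\varphi_i:\mathcal T\to\mathbb R^d$ satisfy $f_i(\tau)-f_i(\tau')\le\|\varphi_i(\tau)-\varphi_i(\tau')\|_2$ for all $\tau,\tau'$. Then, for independent uniform signs,*
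$$
\mathbb E\sup_\tau\sum_i\epsilon_if_i(\tau)\le\sqrt2\,\mathbb E\sup_\tau\sum_{i,l}\epsilon_{il}[\varphi_i(\tau)]_l .
$$

By continuity, the suprema to which we apply this lemma can be restricted to countable sets.

**Lemma A.2** (Mendelson and Vershynin [13, Theorem 1]). *Say that $\mathcal F$ $\delta$-shatters a finite set if there is a function $h$ with the following property: for every subset, some $f\in\mathcal F$ satisfies $f\ge h+\delta$ on the subset and $f\le h$ on its complement. Let $V(\delta)$ be the largest size of such a set. If the functions in $\mathcal F$ are bounded by $1$, then for every probability measure $Q$ and every $\delta\in(0,1)$, the class $\mathcal F$ contains a $\delta$-net in $L^2(Q)$ of size at most $(2/\delta)^{CV(c\delta)}$. Here $c$ and $C$ are absolute constants.*

**Lemma A.3** (Shannon's coding theorem [5, Theorem 7.7.1]). *Let $0<R<\theta_1$. For all large $D$, there are $\lfloor2^{RD}\rfloor$ words $m_a$ and disjoint sets $L_a\subset\{-1,1\}^D$ with $P_{m_a}(L_a)\ge3/4$ for every $a$.*

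**Lemma A.4** (Fano's inequality; see [7]). *Let $\omega$ take finitely many values, and let $I$ be its mutual information with the data $Y$. Suppose that, for every value of $Y$, the set $\mathcal E(Y)$ has prior mass at most $b<1$. Then*
$$
\mathbb P\big(\omega\in\mathcal E(Y)\big)\le\frac{I+\ln2}{\ln(1/b)}.
$$

This is the data-processing inequality for the event $\{\omega\in\mathcal E(Y)\}$, applied to the joint law and to the product of its marginals.
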